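# On the Communication Complexity of Non-Convex Federated Learning for Every Noise Modulus and Nearly Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates and two-way compression are the standard ways to save communication in Federated Learning. We determine, up to polylogarithmic factors, how much any method can save on smooth non-convex problems with identically distributed data. Given a time budget, we find the minimum numbers of rounds, broadcast bits and uploaded bits, and we give one algorithm that attains all three. The answer is governed by the modulus of continuity of the gradient noise, and it has a phase transition at Hölder exponent $1/2$. At or below this exponent, which includes the usual bounded-variance model, linear speedup needs $\epsilon^{-2}$ rounds and $d\epsilon^{-2}$ bits per worker. Above it, polynomial savings in both are possible. The lower bounds allow arbitrary encodings, randomization and sample reuse. With $K$ workers and time $T$, they hold as soon as the dimension $d$ is of order $\log(KT)\log\log T$. The main tool is a hard function that reuses a few blocks of coordinates for a long sequence of secrets.

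## Introduction

In Federated Learning (FL), $K$ workers and a server solve

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi). \tag{1}$$

We consider smooth non-convex $f$, with every worker sampling independently from $\mathcal D$. The aim is a point with gradient norm $O(\epsilon)$. A method has *linear speedup* if it finds one about $K$ times faster than a single worker can.

Gao, Xu, and Huang (2021) combined local SGD with error-compensated compression in both directions. With $T$ gradients per worker, their method keeps the rate $\epsilon^2=O(1/\sqrt{KT})$ using $O(K^{3/2}T^{1/2})$ rounds. However, the constant in this rate grows as $\delta^{-4}$ when a fraction $\delta$ of the coordinates is sent. The result therefore does not show how far the two savings can be pushed together. This leaves a basic question: *How many rounds and bits does a given speedup require, when any local computation and any compression are allowed?*

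There are three obstacles. Firstly, lower bounds for a particular compressor do not rule out a better encoding. Secondly, the usual hard functions spend new coordinates on every step of progress, so they say little about a given model that is trained for longer and longer. Thirdly, a variance bound alone ignores that one sample usually has similar noise at nearby points, and this similarity changes the answer.

We address all three. Table 1 shows the outcome for Hölder noise.

| Noise exponent | Method | Time | Rounds | Total upload | Matching lower bound |
|---|---|---|---|---|---|
| $\alpha=0$ | Gao, Xu, and Huang (2021), fixed $\delta$ | $\epsilon^{-4}/K$ | $K\epsilon^{-2}$ | $dK^2\epsilon^{-2}$ | ✗ |
| $\alpha=1$ | Patel et al. (2022) | $\epsilon^{-3}/K$ | $K\epsilon^{-1}$ | $dK^2\epsilon^{-1}$ | ✗ |
| $0\le\alpha\le\frac12$ | Ours | $\epsilon^{2\alpha-4}/K$ | $\epsilon^{-2}$ | $dK\epsilon^{-2}$ | ✓ |
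| $\frac12<\alpha\le1$, $K\le\epsilon^{1-2\alpha}$ | Ours | $\epsilon^{-3}/K$ | $K^{\frac1{2\alpha-1}}\epsilon^{-1}$ | $dK^{\frac1{2\alpha-1}}\epsilon^{-1}$ | ✓ |
| $\frac12<\alpha\le1$, $K\ge\epsilon^{1-2\alpha}$ | Ours | $\epsilon^{-3}/K$ | $\epsilon^{-2}$ | $dK\epsilon^{2\alpha-3}$ | ✓ |

Table 1: The cost of linear speedup, omitting polylogarithmic factors. Upload is counted in real numbers in the first two rows and in bits in ours. Corollary 2 gives the range of validity.

Our contributions are as follows:

- We give a local method with two-way quantization that is simultaneously near-optimal in rounds, broadcast bits and uploaded bits, for every noise modulus.
- We prove matching lower bounds for all protocols, including those that reuse samples and observe function values.
- We prove these bounds in nearly logarithmic dimension. For a model of dimension $d$, they remain valid up to $KT=\exp(d^{1-o(1)})$.
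- We identify a phase transition at $\alpha=1/2$. All exponents in $[1/2,1]$ have the same sample complexity up to polylogarithmic factors, but their communication complexities differ polynomially.

## Related Works

**Reducing Rounds.** Yu, Jin, and Yang (2019) proved the $O(K^{3/2}T^{1/2})$ round bound for uncompressed local SGD. Woodworth et al. (2021) settled the convex problem with unlimited message sizes. For Lipschitz noise, Murata and Suzuki (2021) and Patel et al. (2022) combine variance reduction with local steps on one worker. Our algorithm borrows that idea. It also uses recursive gradient estimation (Nguyen et al. 2017; Fang et al. 2018), in the nested or tree form of Zhou, Xu, and Gu (2018) and Asi et al. (2021). Its new feature is a separate number of workers for each level of the tree.

**Lower Bounds for Compression.** Huang et al. (2022) treat zero-respecting methods with worst-case compressors. The closest result is that of Tyurin (2026a), who proves tight limits for identical data with bounded variance. It assumes zero-respecting methods, random sparsification and $d=\tilde\Omega(\epsilon^{-2})$. Tyurin (2026b) treats general networks and names arbitrary compressors and algorithms as an open direction. Bounds for arbitrary encodings, such as those of Mayekar and Tyagi (2020) and Korhonen and Alistarh (2021), rest on a single estimation task rather than a sequence of them. Our information inequality follows the Fisher information method of Barnes, Han, and Özgür (2020); see also Braverman et al. (2016).

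**Hard Non-Convex Functions.** Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Our elementary link is a Gaussian version of the link of Peng, Tang, and Jia (2026), in which each sample is weakly correlated with a dense secret. All these chains need dimension at least their length. In low dimension, Vavasis (1993) and Bubeck and Mikulincer (2020) hide a descending path and obtain smaller exponents. We nest such paths recursively, so that the links can share coordinates at only a polylogarithmic loss.

## Preliminaries

Write $\zeta(x;\xi)=\nabla F(x;\xi)-\nabla f(x)$ for the gradient noise.

**Assumption 1. Smoothness:** *$\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2. Bounded variance:** *$\mathbb E\zeta(x;\xi)=0$ and $\mathbb E\|\zeta(x;\xi)\|^2\le\sigma^2$ for all $x$.*

**Assumption 3. Noise modulus:** *For all $x\ne y$,*

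$$\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le\omega(\|x-y\|)^2, \tag{2}$$

*where $\omega:(0,\infty)\to(0,2\sigma]$ is nondecreasing and $\omega(r)/r$ is nonincreasing.*

With $\omega\equiv2\sigma$, Assumption 3 is automatic, and we recover the setting of Gao, Xu, and Huang (2021). Smooth sample losses give $\omega(r)=O(r)$. Randomly placed kinks give $\omega(r)=O(\sqrt r)$. An example is $|\langle a,x\rangle-y|$, with $a$ bounded and $y$ having a bounded density given $a$.

**Protocols.** A protocol runs for $T$ steps. In each step, every worker chooses a point and a sample, either fresh or one it has used before, and observes $F(x;\xi)$ and $\nabla F(x;\xi)$. Each worker may then upload a binary string, and the server may broadcast one. Computation, shared randomness and silence are free. The output $\hat x$ may depend on everything observed.

A *round* is a step in which something is sent. We write $R$, $B_\downarrow$ and $B_\uparrow$ for the expected numbers of rounds, broadcast bits, and bits uploaded by all workers together. A protocol is *accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le(20\epsilon)^2$ on every instance satisfying Assumptions 1–3. The constant 20 is only a normalization.

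**Notation.** We assume $L\Delta/\epsilon^2\ge4$ and define

$$N=\frac{L\Delta}{\epsilon^2},\qquad V(\ell)=\frac{\omega(\ell\epsilon/L)^2}{\epsilon^2},\qquad b^\star=\max_{1\le\ell\le N}\frac{V(\ell)}{\ell}. \tag{3}$$

Gradient descent needs about $N$ moves of length $\epsilon/L$. About $V(\ell)$ samples estimate the change of the gradient over $\ell$ moves to precision $\epsilon$. The function $V$ is continuous, and $V(\ell)/\ell^2$ is nonincreasing.

For a budget of $b\le b^\star$ samples per worker per move, define the *period* and the *width*

$$p=\min\{\ell\in[1,N]:V(\ell)\ge b\ell\},\qquad w=\frac{V(p)}{bp}=\max\Big\{1,\frac{V(1)}b\Big\}. \tag{4}$$

The period is the first scale at which one worker's budget is exhausted. The width is the number of workers needed at that scale. Tildes hide powers of $\log(KT)$, and never hide a dependence on $d$.

## Optimal Communication with Local Updates and Compression

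### Multi-Scale Local SGD with Compressed Messages

Let $Q_\gamma$ round each coordinate toward zero to a multiple of $\gamma/\sqrt d$. Then

$$\|Q_\gamma(v)-v\|\le\gamma,\qquad \|Q_\gamma(v)\|\le\|v\|. \tag{5}$$

In Algorithm 1, worker 1 updates the model and corrects its gradient estimate over dyadic intervals. It calls on other workers only at the scales that it cannot handle alone.

**Algorithm 1** Multi-Scale Local SGD

> **Initialization:** $x_0=0$, $\eta=\epsilon/L$, $J=\lceil\log_2\lceil N\rceil\rceil$. For $0\le j<J$, set $s_j=\lceil Jb2^j\rceil$ and $k_j=\lceil V(2^j)/(b2^j)\rceil$. Worker 1 averages $\lceil\sigma^2/\epsilon^2\rceil$ stochastic gradients at $x_0$ to get $v_0$.
>
> **for** $t=1,\dots,\lceil N\rceil-1$ **do**
>
> 1. Worker 1 sets $x_t=x_{t-1}-\eta Q_{1/2}(v_{t-1}/\|v_{t-1}\|)$, with $0/0=0$.
> 2. Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. If $k_j>1$, worker 1 uploads $x_t,x_{t'}$ and the server broadcasts them.
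> 3. Each worker $k\le k_j$ averages $\nabla F(x_t;\xi)-\nabla F(x_{t'};\xi)$ over $s_j$ fresh samples and applies $Q_{\epsilon/J}$, obtaining $a_t^{(k)}$.
> 4. If $k_j>1$, these vectors are uploaded and the server broadcasts their sum.
> 5. Worker 1 sets $v_t=v_{t'}+\frac1{k_j}\sum_{k\le k_j}a_t^{(k)}$.
>
> **end for**
>
> **Output:** $x_t$, for $t$ uniform among the indices with $\|v_t\|\le2\bar v$, where $\bar v$ is the average of all $\|v_t\|$.

**Theorem 1.** *Under Assumptions 1–3, let $\max\{1,\sigma^2/(L\Delta),b^\star/K\}\le b\le b^\star$. Then Algorithm 1 is accurate, takes time $O(bN\log^2N)$, and satisfies*

$$R=O\Big(\frac Np\Big),\qquad B_\downarrow=O\Big(\frac{dN}p\log(KN)\Big),\qquad B_\uparrow=O\Big(\frac{dwN}p\log^2(KN)\Big). \tag{6}$$

By (4), either $p=1$ or $w=1$. Thus, whenever local updates reduce the number of rounds, the total upload amounts to only $\tilde O(N/p)$ vectors, however large $K$ is.

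### Lower Bounds for Arbitrary Protocols

Any protocol that is faster than Algorithm 1 by a polylogarithmic factor must pay essentially the same three costs.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $\Lambda=(\log_2N)^C$. Suppose that*

$$T\ge\max\{N,\sigma^2/\epsilon^2\},\qquad b:=\Lambda T/N\le b^\star,\qquad d\ge C\log(3KT)\log_2\log_2N.$$

*Then every accurate protocol with time $T$ has an instance on which*

$$R\ge\frac N{\Lambda p},\qquad B_\downarrow\ge\frac{dN}{\Lambda p\log(3KT)},\qquad B_\uparrow\ge\frac{dwN}{\Lambda p\log(3KT)}. \tag{7}$$

*On this instance, $\|\zeta(x;\xi)\|\le\sigma$ and $\|\zeta(x;\xi)-\zeta(y;\xi)\|\le\omega(\|x-y\|)$ hold for every sample.*

The three bounds hold together, so spending more of one resource cannot beat the bound on another. The hard function contains about $N/p$ secrets, each of dimension about $d$, which must be learned in order. Learning one in the available time takes about $d$ broadcast bits and $dw$ uploaded bits. Both theorems are proved in the Appendix.

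**Corollary 1.** *If $d$ is as in Theorem 2 and $KT\ge\max\{N,\sigma^2/\epsilon^2\}$, every accurate protocol has $KT>Nb^\star/\Lambda$.*

Indeed, one worker can simulate the protocol in time $KT$ without communicating, which would otherwise contradict (7). Hence linear speedup means time $\tilde O(Nb^\star/K)$. For $K=1$, the corollary gives the $\epsilon^{-4}$ and $\epsilon^{-3}$ bounds of Arjevani et al. (2023), up to polylogarithmic factors, in nearly logarithmic dimension.

**Corollary 2.** *Fix $\alpha\in[0,1]$ and $c>0$. Let $L=\Delta=\sigma=1$, $\omega(r)=2\min\{1,r^\alpha\}$ and $\epsilon^{-c}\le K\le b^\star$. Let $d\ge C'\log(1/\epsilon)\log\log(1/\epsilon)$ for a large absolute constant $C'$. As $\epsilon\to0$, the optimal costs of linear speedup are those in the last three rows of Table 1, up to polylogarithmic factors. The optimal $B_\downarrow$ is $d$ times the number of rounds, up to such factors.*

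*Proof.* Here $V(\ell)=4\epsilon^{-2}\min\{1,(\ell\epsilon)^{2\alpha}\}$. Take $b=b^\star/K$. If $\alpha\le1/2$, then $b^\star=4\epsilon^{2\alpha-2}$, $p=1$ and $w=K$. If $\alpha>1/2$, then

$$b^\star=4/\epsilon,\qquad p=\max\{1,\epsilon^{-1}K^{-1/(2\alpha-1)}\},\qquad w=\max\{1,K\epsilon^{2\alpha-1}\}.$$

Multiplying $b$ by a polylogarithmic factor keeps $b\le b^\star$ and changes $p$ and $w$ by polylogarithmic factors. Now apply Theorems 1 and 2. ∎

The case $\alpha=0$ answers the opening question in the setting of Gao, Xu, and Huang (2021). The rate $1/\sqrt{KT}$ costs $\tilde\Theta(\sqrt{KT})$ rounds and $\tilde\Theta(d\sqrt{KT})$ bits per worker in each direction. Messages of $\tilde O(\delta d)$ bits therefore force $\tilde\Omega(\sqrt{KT}/\delta)$ rounds, whatever momentum or error compensation is used. In particular, $O(K^{3/2}T^{1/2})$ rounds with constants independent of $\delta$ are possible only if $\delta=\tilde\Omega(1/K)$.

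## Conclusions

The period and width in (4) determine the rounds and bits needed for non-convex FL with identically distributed data, in every dimension above a nearly logarithmic threshold. The characterization allows polylogarithmic slack in both time and communication, and we have not optimized its exponent. It therefore does not resolve speedups that are themselves polylogarithmic. The lower bounds also apply to heterogeneous classes that contain the identical case, but our matching algorithm needs identical distributions.

## Appendix

### Proof of Theorem 1

The algorithm is well defined because $2^j\le N$ gives $k_j\le\lceil b^\star/b\rceil\le K$.

**Accuracy.** Let $E_t=\|v_t-\nabla f(x_t)\|$. Every move has length at most $\eta$, so $\|x_t-x_{t'}\|\le2^j\eta$. Given the past, the unrounded average at iteration $t$ is unbiased for $\nabla f(x_t)-\nabla f(x_{t'})$. Its variance is at most $\epsilon^2V(2^j)/(k_js_j)\le\epsilon^2/J$.

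Passing from $t$ to $t'$ erases one nonzero binary digit. Hence $v_t-\nabla f(x_t)$ is the sum of the initial sampling error, at most $J$ further sampling errors, and rounding errors of total norm at most $\epsilon$. The sampling errors are martingale differences, so

$$\mathbb EE_t^2\le(\sqrt2+1)^2\epsilon^2\le6\epsilon^2.$$

By (5), $\langle v_t,Q_{1/2}(v_t/\|v_t\|)\rangle\ge\|v_t\|/2$. Append one last move for the analysis. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|v_t\|+\eta E_t+\tfrac{\eta\epsilon}2.$$

Summing yields $\bar v\le3\epsilon+2\bar E$, where $\bar E$ is the average of the $E_t$. At least half of the indices are eligible for output. Therefore

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le2(3+2\sqrt6)\epsilon+\sqrt{12}\,\epsilon\le20\epsilon.$$

**Costs.** Level $j$ occurs at most $N/2^j$ times and takes at most $2s_j+1$ steps each time. Since $\sigma^2/\epsilon^2\le bN$, the total time is $O(bNJ^2)$.

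A level communicates only if $V(2^j)>b2^j$, which implies $2^j\ge p$. Each occurrence takes two rounds and three broadcast vectors, giving $O(N/p)$ of each in total. The number of vectors uploaded at such a level is at most

$$\frac N{2^j}(k_j+2)\le\frac{4N\,V(2^j)}{b\,4^j}\le\frac{4N\,V(p)}{bp^2}=\frac{4wN}p.$$

A vector $v\in(\gamma/\sqrt d)\mathbb Z^d$ can be encoded in $O(d\log(2+\|v\|/\gamma))$ bits, by a self-delimiting integer code and concavity of the logarithm. The iterates lie on this lattice with $\gamma=\eta/2$ and have norm at most $N\eta$. The vectors $a_t^{(k)}$ and their sums lie on it with $\gamma=\epsilon/J$, and $\mathbb E\|a_t^{(k)}\|\le(N+\sqrt K)\epsilon$. By Jensen's inequality, each vector costs $O(d\log(KN))$ bits in expectation. Summing over the levels proves (6). ∎

### Construction of the Hard Function

Fix a smooth function $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Set

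$$g(y)=\psi(4y-1),\qquad h(y)=\psi(4y-2),\qquad\rho(r)=\frac r{\sqrt{1+\|r\|^2}},\qquad A=243.$$

Thus $g$ switches on over $[1/4,1/2]$, and $h$ switches on over $[1/2,3/4]$. A *register* is a block $r\in\mathbb R^{d_0}$ of coordinates. The value, gradient and Hessian of $\langle u,\rho(r)\rangle$ are $O(\|u\|)$, uniformly in $d_0$.

The first lemma says that a strong pull aligns a register with a given direction.

**Lemma 1.** *Let $y(r)=\langle u,\rho(r)\rangle$ with $\|u\|\ge1$. If $a\ge A$ and $\|r-a\nabla y(r)\|<1$, then $y(r)>3/4$.*

*Proof.* Let $s=\sqrt{1+\|r\|^2}$. Write $u=u_\parallel\hat r+u_\perp$, where $\hat r=r/\|r\|$ (any unit vector if $r=0$) and $u_\perp\perp\hat r$. Then $\nabla y=u_\parallel\hat r/s^3+u_\perp/s$, so

$$\big|au_\parallel-s^3\|r\|\big|<s^3,\qquad a\|u_\perp\|<s.$$

Thus $243\le a\|u\|<3s^4$, which gives $s>3$ and $\|r\|>2$. It follows that $au_\parallel>s^3$ and $\|u_\perp\|<u_\parallel/9$. Hence $u_\parallel>0.9$, and $y=u_\parallel\|r\|/s>0.9\sqrt{8/9}>3/4$. ∎

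**Definition 1.** An *$(n,\mu)$-lock* is a family of smooth functions $P,W,Z$ on a Euclidean space. The family is indexed by *passwords* $u_1,\dots,u_M\in\mathbb R^{d_0}$ and perturbations $\xi_1,\dots,\xi_M\in\mathbb R^{d_0}$. Exactly $n$ indices are *noisy*, and $\xi_l=0$ at the others. The function $P$ is fixed, $W$ depends only on the passwords, and $Z$ is linear in $\xi$.

Password $l$ has a *score* $y_l(x)=\langle u_l,\rho_l(x)\rangle$, where $\rho_l$ is a fixed smooth map into the unit ball. The last map $\rho_M$ is $\rho$ applied to a register, and we write $\kappa=g(y_M)$. We require:

- **(L1)** For each $i\le M$, on the open set $\{x:y_l(x)<1/4\text{ for all }l\ge i\}$, the function $W+Z$ equals a globally defined smooth function $\widehat W_i$ that is determined by $(u_l,\xi_l)_{l<i}$ and the sum $u_i+\xi_i$.

Whenever $1\le\|u_l\|\le2$ for all $l$, we also require:

- **(L2)** $P\ge0$, $P(0)\le1$ and $\|\nabla^2P\|\le1$. Also $0\le W\le1$ and $\|\nabla W\|,\|\nabla^2W\|\le1$.
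- **(L3)** Each of $n|Z|$, $\sqrt n\|\nabla Z\|$ and $\|\nabla^2Z\|$ is at most $\max_l\|\xi_l\|$.
- **(L4)** For every $a\ge0$, if $\|\nabla(P-W-a\kappa)(x)\|<\mu$, then $\kappa(x)=1$.

Property (L1) reveals the passwords in order. Property (L4) says that every nearly stationary point is aligned with the last one. The next lemma is the main step: it runs $m$ locks in sequence *on the same coordinates*.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following properties.*

*(a) There is a $(1,1/C_1)$-lock with one password on one register.*

*(b) Given an $(n,\mu)$-lock with $M$ passwords and an integer $m\ge2$, there is an $(mn,\mu')$-lock with $m(M+1)$ passwords, where*

$$\mu'=\frac1{C_1}\min\Big\{\frac1m,\frac\mu{\sqrt m}\Big\}.$$

*It uses $3d_0+1$ additional coordinates, and its last password is not noisy.*

*Proof.* For (a), take

$$C_1P=\tfrac12\|r\|^2,\qquad C_1W=A(2+\langle u,\rho(r)\rangle),\qquad C_1Z=A\langle\xi,\rho(r)\rangle.$$

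Properties (L1)–(L3) are immediate for large $C_1$. Property (L4) follows from Lemma 1 because $g'\ge0$.

For (b), take $m$ copies $(P,W_j,Z_j,\kappa_j)$ of the given lock, with separate passwords but a common variable $q$. Add a *clock* $s\in\mathbb R$, three registers $r=(r^0,r^1,r^2)$, and non-noisy passwords $\bar u_1,\dots,\bar u_m$. Order all passwords as copy 1, $\bar u_1$, copy 2, $\bar u_2$, and so on. The new scores are

$$z_j=\langle\bar u_j,\rho(r^{j\bmod2})\rangle\quad(1\le j<m),\qquad z_m=\langle\bar u_m,\rho(r^2)\rangle.$$

Put $z_0=1$, $g_j=g(z_j)$ and $h_j=h(z_j)$, and define

$$\begin{aligned}
\theta_j(s)&=\psi(3(s-j+1))\,\psi(3(j-s)),\\
\chi&=h_0+\sum_{j=1}^m\psi(3(s-j)+2)\,(h_j-h_{j-1}),\\
\Psi_j&=g_{j-1}\big[W_j(q)+A\kappa_j(q)(2+z_j)\big]+Ag_j(2+z_{j-1}).
\end{aligned}$$

The window $\theta_j$ vanishes outside $(j-1,j)$ and equals 1 on the middle third of that interval. On that middle third, $\chi$ is a convex combination of $h_{j-1}$ and $h_j$. Elsewhere $\chi$ equals $h_j$, where $j\in\{0,\dots,m\}$ is nearest to $s$.

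Let $C_2$ be a large absolute constant. Define $\phi$ and $\tau$ by $\min\phi=0$, $\tau(-2)=0$ and

$$\phi'(s)=C_2(2\psi(s+1)-1),\qquad\tau'(s)=2C_2\,\psi(s+2)\,\psi(m+1-s).$$

Then $\phi'=C_2$ and $\tau\ge2C_2$ on $[0,\infty)$. Also $\tau'=2C_2$ on $[-1,m]$, and $0\le\tau=O(m)$. On $[0,m]$, the function $\phi-\tau\chi$ thus slopes forward when the current password is present and backward when it is absent. Set

$$\begin{aligned}
\tilde P&=\phi(s)+\tfrac12\|r\|^2+P(q),\\
\tilde W&=\tau(s)\chi+\sum_j\theta_j(s)\Psi_j,\\
\tilde Z&=\sum_j\theta_j(s)g_{j-1}Z_j(q).
\end{aligned}$$

The new lock consists of these three functions evaluated at $(s,r,\sqrt m\,q)$ and divided by $C_1m$. The scores of the copies are also evaluated at $\sqrt m\,q$. The new $\kappa$ is $g_m$.

*Verification of (L1).* The sum $\tilde W+\tilde Z$ is $\tilde W$ with each $W_j$ replaced by $W_j+Z_j$. Suppose that password $i$ belongs to copy $j$ or is $\bar u_j$, and that all scores from $i$ onward are below $1/4$. Then $g_l=h_l=0$ for $l\ge j$, and $\Psi_l=0$ for $l>j$. Apart from $\Psi_j$, the remaining terms involve only indices before $i$.

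If $i$ belongs to copy $j$, then $\kappa_j=0$. The term $\Psi_j$ becomes $g_{j-1}(W_j+Z_j)$, and (L1) for that copy applies. If $i$ is $\bar u_j$, the term involves only $\bar u_j$ and earlier indices. This is allowed because $\bar u_j$ has no perturbation.

*Verification of (L2) and (L3).* Before rescaling, $\tau\chi$ has value, gradient and Hessian $O(m)$, and it does not involve $q$. Each $\theta_j\Psi_j$ has value, gradient and Hessian $O(1)$, and the windows do not overlap. Replacing $q$ by $\sqrt m\,q$ multiplies these last bounds by at most $m$. All terms are nonnegative, since $|z_j|\le2$. Moreover, $\tilde P(0)=O(1)$, and the rescaled $\tilde P$ has Hessian $O(m)$. Division by $C_1m$ gives (L2).

Let $\bar\xi=\max_l\|\xi_l\|$. After the substitution, the product rule bounds the value, gradient and Hessian of $\tilde Z$ by $\bar\xi/n$, $O(\bar\xi\sqrt{m/n})$ and $O(\bar\xi m)$. Division by $C_1m$ gives (L3).

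*Verification of (L4).* Let $G=\tilde P-\tilde W-ag_m$ with $a\ge0$. By the choice of $\mu'$, it suffices to prove that

$$|\partial_sG|<1,\quad\|\nabla_rG\|<1,\quad\|\nabla_qG\|<\mu\quad\Longrightarrow\quad g_m=1. \tag{8}$$

Assume the three inequalities. Call $\partial(\tilde W+ag_m)/\partial z_j$ the *pull* on $z_j$. It is a sum of nonnegative terms. At any fixed $s$, the scores $z_j$ that occur in $G$ use distinct registers. Hence Lemma 1 shows that a pull of at least $A$ forces $z_j>3/4$. There are three cases.

1. *$s\le0$.* Here $\chi=1$ and all windows vanish. So $\partial_sG=\phi'-\tau'\le-C_2$, a contradiction.

2. *$s$ is in the closed middle third of $[j-1,j]$, for some $1\le j\le m$.* If $z_j>1/2$, then $g_j=1$. The pull on $z_{j-1}$ is then at least $A$, so $z_{j-1}>3/4$. For $j=1$ this conclusion is automatic.

   If $z_{j-1}>1/2$, then $g_{j-1}=1$ and $\nabla_qG=\nabla_q(P-W_j-A(2+z_j)\kappa_j)$. By (L4) for copy $j$, we have $\kappa_j=1$. The pull on $z_j$ is then at least $A$, so $z_j>3/4$.

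   Thus both scores are at most $1/2$, or both exceed $3/4$. Hence $h_{j-1}=h_j\in\{0,1\}$ and $\partial_sG=\pm C_2$, a contradiction.

3. *$s>0$ lies in no such middle third.* Here $\chi=h_j$ for a single $j$. On the set where $1/4\le h\le3/4$, the derivative $h'$ has a positive minimum. So if $1/4\le h_j\le3/4$, the pull on $z_j$ is at least $2C_2h'(z_j)\ge A$ for large $C_2$. This forces $h_j=1$, which is absurd. Hence $|1-2h_j|>1/2$.

   If $s\le m$, then $0\le\Psi_l\le1+8A$ gives
   $$|\partial_sG|\ge C_2/2-(1+8A)\|\theta_1'\|_\infty\ge1$$
   for large $C_2$, a contradiction. So $s>m$ and $j=m$. Now $\partial_sG=C_2-\tau'h_m<1$ forces $h_m>0$, and therefore $g_m=1$.

This proves (8). The constant $C_2$ is chosen first, and then $C_1$. ∎

Each composition loses a constant factor but can square the length, so very few compositions are needed. Put

$$D=\lceil\log_2(1+\log_2N)\rceil,\qquad\Gamma=160(2C_1)^{D+1}=(\log_2N)^{O(1)}.$$

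**Lemma 3.** *For every power of two $n\in[2,N]$, there is an $(n,160/(\Gamma\sqrt n))$-lock in dimension at most $(4D+1)d_0$. It has at most $3n$ passwords, and the last is not noisy.*

*Proof.* Let $n_j=\min\{2^{2^j-1},n\}$. Starting from Lemma 2(a), apply Lemma 2(b) with $m_j=n_j/n_{j-1}$ until $n_j=n$. This takes at most $D$ compositions. Since $m_j\le2n_{j-1}$, we have $1/m_j\ge1/\sqrt{2n_j}$. By induction, $\mu_j\ge(2C_1)^{-j-1}/\sqrt{n_j}$. The number of passwords is $n(1+\sum_j1/n_{j-1})\le3n$. ∎

### The Cost of Learning One Password

Let $u\sim\mathcal N(0,2I/d_0)$. Worker $k$ holds $X_k=(u+\xi_{k,t})_{t\le t_0}$, where the $\xi_{k,t}\sim\mathcal N(0,2\nu^2I/d_0)$ are independent and $t_0\le T$. The workers and the server run a deterministic protocol for $t_0$ steps. After each step, each worker names a vector in the unit ball. A named vector *hits* if its inner product with $u$ is at least $1/4$. Set

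$$\beta=t_0/\nu^2,\qquad\lambda=d_0/256,\qquad B_0=\lambda/\log(3KT).$$

**Lemma 4.** *Let $w\ge1$, $\beta\le2^{-10}/w$, and $d_0\ge C_3\log(3KT)$ for a large absolute constant $C_3$. Consider the event that a hit occurs at a time when at most $B_0$ bits have been broadcast or at most $wB_0$ bits have been uploaded. This event has probability at most $1/16$.*

*Proof.* A vector in the unit ball that is independent of $u$ hits with probability at most $e^{-d_0/64}=e^{-4\lambda}$.

Let $\mathbb P_u$ denote the law of the data given $u$, and let $\mathcal L_k=(d\mathbb P_u/d\mathbb P_0)(X_k)$. For $\|u\|\le2$,

$$\mathbb E[\mathcal L_k\mid u]=\exp(\beta d_0\|u\|^2/2)\le e^{\lambda/2}.$$

Hence $\mathcal L_k\le e^\lambda$ for all $k$, except with probability at most $\Pr(\|u\|>2)+Ke^{-\lambda/2}$.

*Broadcast.* There are at most $(2t_0+1)^{B_0}\le e^\lambda$ broadcast sequences with at most $B_0$ bits. To see this, list each bit with its step and pad the list with blanks. For a fixed sequence, the vectors named by worker $k$ depend only on $X_k$. By a change of measure, the probability that one of them hits while $\mathcal L_k\le e^\lambda$ is at most $t_0e^{-3\lambda}$. The union over workers and sequences contributes at most $Kt_0e^{-2\lambda}$.

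*Upload.* Order the uploads by step and then by worker. Replace the first message that would take the total above $wB_0$ by a stop symbol, and end the protocol there. The resulting transcript $\Pi$ takes at most $(3KT)^{wB_0+1}$ values. The broadcasts are functions of the uploads, so each event $\{\Pi=\pi\}$ is a product set $\prod_k\{X_k\in A_k^\pi\}$. We discard those of probability zero.

We first prove the information bound

$$I(u;\Pi)\le\beta H(\Pi). \tag{9}$$

Write $u=\sqrt{2/d_0}\,v$, with $v$ standard Gaussian. Given $v$, the gradient in $v$ of the log-density of $X_k$ has law $\mathcal N(0,\beta I)$. Its conditional mean on $A_k^\pi$ is $S_k(\pi)=\nabla_v\log\mathbb P_u(A_k^\pi)$. Jensen's inequality gives

$$e^{\langle a,S_k(\pi)\rangle}\le e^{\beta\|a\|^2/2}/\mathbb P_u(A_k^\pi)\quad\text{for every vector }a.$$

Taking $a=S_k(\pi)/\beta$ yields $\|S_k(\pi)\|^2\le2\beta\log(1/\mathbb P_u(A_k^\pi))$.

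The identity $\sum_\pi\prod_k\mathbb P_{u^{(k)}}(A_k^\pi)=1$ holds for arbitrary $u^{(1)},\dots,u^{(K)}$. Differentiating in two different workers' parameters, and then setting all parameters to $u$, gives $\mathbb E[\langle S_k(\Pi),S_l(\Pi)\rangle\mid u]=0$ for $k\ne l$. Therefore

$$\mathbb E\|\nabla_v\log\mathbb P_u(\Pi)\|^2=\sum_k\mathbb E\|S_k(\Pi)\|^2\le2\beta H(\Pi\mid u).$$

The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $\mathbb E[\varphi\log(\varphi/\mathbb E\varphi)]\le\frac12\mathbb E[\|\nabla\varphi\|^2/\varphi]$ for smooth, bounded, positive $\varphi(v)$. Applying it to $\varphi=\mathbb P_u(\pi)$ and summing over $\pi$ proves (9).

In particular, $I(u;\Pi)\le\beta(wB_0+1)\log(3KT)\le2^{-9}\lambda$. Let $\iota=\log(\mathbb P_u(\Pi)/\mathbb P(\Pi))$, where $\mathbb P$ is the marginal law. Then $\mathbb E\iota=I(u;\Pi)$, and the negative part of $\iota$ has mean at most $\mathbb Ee^{-\iota}\le1$. Thus $\Pr(\iota>\lambda)\le2^{-9}+1/\lambda$.

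Next let $\mathcal M_k=\mathbb P_0(A_k^\Pi)/\mathbb P_u(A_k^\Pi)$. The same product identity, with $u^{(k)}=0$, gives $\mathbb E\mathcal M_k=1$. So $\mathcal M_k\le e^\lambda$ for all $k$, except with probability at most $Ke^{-\lambda}$.

Consider the reference law under which $u$ and $\Pi$ are independent with their true marginals, and $X_k\sim\mathbb P_0(\cdot\mid A_k^\Pi)$. Under it, $u$ is independent of $(\Pi,X_k)$. The true law of $(u,\Pi,X_k)$ has density $e^\iota\mathcal L_k\mathcal M_k$ with respect to it. The vectors named by worker $k$ before the stop are functions of $(\Pi,X_k)$. Hence the probability that one hits while all three factors are at most $e^\lambda$ is at most $t_0e^{-\lambda}$.

Altogether, the probability in the lemma is at most

$$2^{-9}+1/\lambda+\Pr(\|u\|>2)+4KTe^{-\lambda/2},$$

which is below $1/16$ for large $C_3$. ∎

### Proof of Theorem 2

**Parameters.** Let $d_0=\lfloor d/(4D+1)\rfloor$. Choose $C$ so large that $\Lambda\ge2^{16}\Gamma^4$ and $d_0\ge C_3\log(3KT)$. Then also $d_0\ge d/\Gamma$.

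We have $w\Lambda Tp/N=V(p)\le4\sigma^2/\epsilon^2\le4T$, so $p\le4N/\Lambda$. Let $n$ be the largest power of two not exceeding $N/(\Gamma^2p)$. Then $4\le n\le N\le T$. Set

$$\nu=\frac{\sqrt{V(p)}}{2\Gamma},\qquad\varrho=\frac\Delta{\epsilon\Gamma\sqrt n},\qquad t_0=\Big\lceil\frac{4T}n\Big\rceil\le\min\Big\{T,\frac{10\Gamma^2Tp}N\Big\}.$$

It follows that $\beta=t_0/\nu^2\le40\Gamma^4/(w\Lambda)\le2^{-10}/w$, as Lemma 4 requires.

**The instance.** Take the lock of Lemma 3 and ignore any unused coordinates. Draw the passwords independently from $\mathcal N(0,2I/d_0)$. A sample $\xi$ has independent components $\xi_l\sim\mathcal N(0,2\nu^2I/d_0)$ at the noisy indices, each replaced by $0$ if its norm exceeds $2\nu$. Define

$$F(x;\xi)=\frac\Delta2(P-W-Z)(x/\varrho).$$

Since $\xi$ is symmetric and $Z$ is linear in $\xi$, we have $f(x)=\frac\Delta2(P-W)(x/\varrho)$, and the gradients are unbiased.

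Call the passwords *admissible* if all their norms lie in $[1,2]$. In that case, (L2) gives $f(0)-\inf f\le\Delta$ and $\|\nabla^2f\|\le\Delta/\varrho^2\le L/p\le L$. With $r_0=p\epsilon/L$, property (L3) gives

$$\|\zeta(x;\xi)\|\le\epsilon\Gamma\nu=\frac{\omega(r_0)}2\le\sigma,\qquad\|\nabla_x\zeta(x;\xi)\|\le\frac{L\nu}p\le\frac{\omega(r_0)}{r_0}.$$

Over a distance $r$, the noise therefore changes by at most $\omega(r_0)\min\{1,r/r_0\}\le\omega(r)$. So Assumptions 1–3 hold, and the noise bounds hold for every sample. Finally, (L4) with $a=0$ gives

$$\|\nabla f(x)\|<80\epsilon\quad\Longrightarrow\quad y_M(x/\varrho)\ge1/2. \tag{10}$$

From now on, all scores are evaluated at $x/\varrho$.

**An ideal run.** Extend the protocol arbitrarily to histories that cannot occur. We define an ideal run with the same protocol randomness, the untruncated Gaussian samples, and a counter $i$ that starts at $0$.

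In each step, the workers first choose their queries. The counter then increases by one if $i=0$, or if $1\le i\le M$ and some query has $y_i\ge1/4$. The queries are answered with $\widehat W_i$ in place of $W+Z$, using the updated counter and the convention $\widehat W_{M+1}=W+Z$. *Stage $i$* consists of the steps answered with $\widehat W_i$.

Call a query or the output *lucky* if it is chosen while the counter is $i$ and has $y_l\ge1/4$ for some $l>i$. As long as the counter is below $l$, the run does not depend on $u_l$. So a lucky point occurs with probability at most $3n(KT+1)e^{-d_0/64}$.

Let $\mathcal G$ be the event that no point is lucky, the passwords are admissible, and no component of the first $T$ samples of any worker is truncated. Each of these $O(nKT)$ norm conditions fails with probability $e^{-\Omega(d_0)}$. Hence $\Pr(\mathcal G)\ge15/16$ for large $C_3$.

On $\mathcal G$, every query answered in stage $i$ has $y_l<1/4$ for all $l\ge i$. By (L1) and induction on the steps, the ideal and real runs coincide. If in addition $\|\nabla f(\hat x)\|<80\epsilon$, then (10) shows that the counter has reached $M$, since $\hat x$ is not lucky. The last password is not noisy, so all $n$ noisy stages have then ended.

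**Most stages are expensive.** Call a noisy stage *cheap* if it ends after at most $t_0$ steps and contains either at most $B_0$ broadcast bits or at most $wB_0$ uploaded bits.

Fix a noisy index $i$. Condition on the protocol's randomness, the passwords before $i$, and the components before $i$ of every sample. These determine whether stage $i$ begins, and the whole history up to its beginning. They are independent of $u_i$ and of every sample's component $\xi_i$.

By (L1), an answer in stage $i$ depends on the remaining randomness only through $u_i+\xi_i$ for the queried sample. This holds even if the sample was used before. In $t_0$ steps, a worker touches at most $t_0$ distinct samples. Listed in order of first use within the stage, their components $\xi_i$ are independent Gaussians. We are therefore in the setting of Lemma 4, with $\rho_i$ of the next query as the named vector. So stage $i$ is cheap with probability at most $1/16$.

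By Markov's inequality, fewer than $n/2$ stages are cheap, except with probability at most $1/8$. For admissible passwords, accuracy gives $\|\nabla f(\hat x)\|<80\epsilon$, except with probability at most $1/16$. At most $n/4$ stages last longer than $t_0$ steps.

Consequently, with probability at least $3/4$, the passwords are admissible and the real run contains at least $n/4$ disjoint stages, each with more than $B_0$ broadcast bits and more than $wB_0$ uploaded bits. Each such stage contains a round. By averaging, the same probability bound holds for some fixed admissible passwords. On that instance,

$$R\ge\frac{3n}{16},\qquad B_\downarrow\ge\frac{3n}{16}B_0,\qquad B_\uparrow\ge\frac{3n}{16}wB_0.$$

Substituting $n\ge N/(2\Gamma^2p)$ and $B_0\ge d/(256\,\Gamma\log(3KT))$, and using $\Lambda\ge2^{16}\Gamma^4$, proves (7). ∎
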